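# Local Overlap and Out-of-Distribution Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Aaronson, Lee and Li showed that a sparse hypothesis generalizes out of distribution (OOD) when the training and test distributions overlap on the features that it and the ground truth use. Neural networks, however, typically use every feature.

We prove that small neural networks generalize as if they were sparse. Suppose the training features are independent, with arbitrary distributions over an arbitrary space. Let the hypothesis and the ground truth be constant-depth ReLU or threshold networks with $s$ neurons and arbitrary weights. Then accuracy transfers, up to $\epsilon$, to every test distribution that matches the training distribution on each set of $\mathrm{poly}(s,\log n,1/\epsilon)$ of the $n$ features. The two distributions may be mutually singular, and no margin, moment or density assumption is needed.

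The theorem extends to approximate overlap, to agnostic learning, and to networks of any depth whose activation pattern is stable under noise.

## 1 Introduction

Mill held that induction rests on the uniformity of nature. But the future differs from the past in countless ways, and induction works anyway. How much uniformity does a learner need?

Aaronson, Lee and Li [ALL26] gave an answer for sparse hypotheses. If the hypothesis and the ground truth each read $k$ features, the training and test distributions need only overlap on those $2k$ features. For subspace juntas, they need only overlap on the relevant subspace. The authors asked which other principles might explain OOD generalization, and asked for explicit algorithms.

To see what remains unexplained, take a network that reads all of $n$ uniformly random bits. Suppose that at test time every set of $K$ bits is still uniform, but the whole input ranges over just $n^{O(K)}$ strings. On the relevant features, the two distributions are almost disjoint. For generic weights they are almost disjoint on the relevant subspace too. Yet nobody who inspects $K$ features at a time can see that anything has changed. Can the network?

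Some functions can, such as the parity of $K+1$ bits. We show that small networks of bounded depth cannot, whatever their weights.

### 1.1 Our Approach

Sums of sparse functions, which we call polynomials, behave alike under the two distributions. We therefore approximate the regions of the network by polynomials, which we call their *shadows*.

The difficulty is that a shadow is accurate only at typical training points, and the test distribution may avoid those points entirely. Norm estimates do not help. With arbitrary weights, a neuron's input can have size $1$ in one region and be unboundedly larger in the next.

We use algebra instead. The value of a degree-$d$ polynomial at a point is determined by its values at $2^{d+1}-1$ nearby points, and shadows nearly obey the same relation. So if a shadow predicts a neuron's input wrongly at one point, it is also wrong at a nearby point where some features have been resampled. We repeat this step, steering so as to stay inside the region, until the point looks like a training point. There the prediction is right, which is a contradiction.

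### 1.2 Our Results

Let $\pi$ and $\mu$ be the training and test distributions of the input. We measure their overlap by a *local weight ratio* $\rho_K\in[0,1]$. It equals $1$ when all marginals on $2K$ features agree, and it is at least $r$ when $\pi\ge r\mu$.

**Neural networks.** Let $\pi$ be any product distribution. Let $f,h$ be ReLU or threshold networks with $s$ neurons in $D$ layers, whose inputs are any number of arbitrary $k$-sparse functions. Then for every $\mu$,
$$\Pr_\mu[h\ne f]\le\frac{\Pr_\pi[h\ne f]+\epsilon}{\rho_K},\qquad K=(\log n)^{O(1)}(sk/\epsilon)^{O(D)}$$
(Theorem 3). An exponent linear in $D$ is necessary. For uniform Boolean features, $K$ does not depend on $n$. The theorem also covers the semi-algebraic classes of [ALL26], and it extends to features generated by causal models with few ancestors.

**Stable decision trees.** For any depth, $K$ is polynomial in $s$, $k$, $\log n$, $1/\epsilon$ and $1/\gamma$, provided that resampling a $\gamma$ fraction of the features rarely changes the activation pattern. This is our main result (Theorem 2). The stability condition involves only the training distribution.

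**Agnostic generalization.** We obtain the error bound $(\mathrm{opt}+\lambda)/r+\epsilon$ of [ALL26] under local overlap. For finite feature spaces, an explicit regression algorithm attains it (Theorem 5).

The absolute constants in our exponents are large, and we have not tried to optimize them.

## 2 Related Work

Domain adaptation bounds test error by training error plus a discrepancy between the two distributions [BBC+10]. Our results bound the discrepancy using statistics of small sets of features.

When the marginals agree exactly, this is the question of which functions are fooled by bounded independence. The classical examples are DNFs [Baz09, Raz09], $\mathsf{AC}^0$ [Bra10], halfspaces [DGJ+10] and quadratic threshold functions [DKN10]. Kane [Kan11, Kan17] treated threshold functions of any fixed degree, and near-optimal Gaussian bounds appeared recently [Gau27].

The closest work on networks is by Gopalan, O'Donnell, Wu and Zuckerman [GOWZ10]. They fool decision trees of halfspaces under product distributions satisfying a moment condition. Their bound is polynomial in the number of *leaves*, which for a network can be exponential in $s$. Klivans, Stavropoulos and Vasilyan [KSV26] treat low-dimensional concepts with smooth boundaries. We need neither a moment condition nor smoothness.

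Moment matching was used to certify learning under distribution shift in [KSV24], and a one-sided spectral condition like $\rho_K\ge r$ is used in [GSSV24].

We rely on the recent proof of the asymptotic Gotsman–Linial conjecture [Ope26]. Lemma 1 is a restriction lemma in the spirit of [KKL17]. Self-correction by finite differences comes from low-degree testing [AKK+05]. The use of two very different truncation degrees in Lemma 4 follows [Bra10].

## 3 Preliminaries

**Notation.** The feature space $\mathcal X$ is any standard Borel space, and all functions are measurable. Unless stated otherwise, $\pi=\pi_1\times\dots\times\pi_n$ is a product distribution on $\mathcal X^n$. To *resample $x$ at rate $\gamma$* is to replace each $x_i$, independently with probability $\gamma$, by a fresh sample from $\pi_i$.

A *polynomial of degree $d$* is a finite sum of real functions that each depend on at most $d$ features. This includes ordinary polynomials on $\mathbb R^n$ and weighted sums of $d$-sparse hypotheses.

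We write $f=\sum_Sf^{=S}$ for the orthogonal (Efron–Stein) decomposition, and put
$$f^{=j}=\sum_{|S|=j}f^{=S},\qquad \Pi_tf=\sum_{j\le t}f^{=j},\qquad \mathsf N_zf=\sum_jz^jf^{=j}.$$
The operator $\mathsf N_z$ is the tensor product of the one-coordinate operators $zI+(1-z)\mathbb E_i$.

**The Boolean cube.** On the uniform cube, hypercontractivity gives $\|f\|_q^2\le\sum_j(q-1)^j\|f^{=j}\|_2^2$ for $q\ge2$. For $p$ of degree $d$, it gives $\|p\|_q\le q^{d/2}\|p\|_2$ and $\|p\|_2\le e^d\|p\|_1$ [OD14, Chapter 9]. A *$\delta$-random subcube through $z$* frees each coordinate independently with probability $\delta$.

**Theorem 1** ([Ope26]). *If $p$ has degree $d$ on $\{\pm1\}^m$, then $\mathbf 1[p\ge0]$ has average sensitivity at most $8d\sqrt m$.*

By Peres's argument [OD14, Section 5.5], two uniform points of a $\delta$-random subcube through a uniform point receive different signs with probability $O(d\sqrt\delta)$. We need the value of $p$ to be stable as well.

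**Lemma 1.** *Let $p$ have degree $d$ on a Boolean cube, and let $Z$ be a $\delta$-random subcube through a uniform point. With $0/0=0$,*
$$\mathbb E\left[\frac{\mathrm{Var}_Z(p)}{\mathbb E_Z\,p^2}\right]=O(d^3\delta^{1/4}).$$

Both statements are proved in Appendix A.

### 3.1 Shifting between Distributions

**Definition 1.** The *local weight ratio* $\rho_K(\pi,\mu)$ is the largest $r\ge0$ such that
$$\mathbb E_\pi P^2\ge r\,\mathbb E_\mu P^2$$
for every polynomial $P$ of degree $K$ whose terms lie in $L^2(\pi)$.

For $K\ge n$ this is $\inf_E\pi(E)/\mu(E)$, the weight ratio of [ALL26] with their threshold sent to zero. For smaller $K$ it can equal $1$ even for mutually singular distributions. If $\rho_K>0$, an identity between degree-$K$ polynomials that holds $\pi$-almost everywhere also holds $\mu$-almost everywhere.

## 4 Stable Decision Trees

A *decision tree of degree $d$* tests at each internal node $v$ whether $p_v(x)\ge0$, where $p_v$ has degree $d$. Each leaf outputs $0$ or $1$. Let $\mathrm{NS}_\gamma$ be the probability that $x\sim\pi$ and its resampling at rate $\gamma$ reach different leaves. The orthogonal decomposition shows that this is nondecreasing in $\gamma$.

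**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds. Let $\pi$ be a product distribution, let $f$ be computed by a tree of depth $s$ and degree $d$, and let $\gamma,\epsilon\in(0,1/2)$. If*
$$K\ge\left(\frac{sd\log(2n)}{\gamma\epsilon}\right)^{C_0},$$
*then every distribution $\mu$ satisfies*
$$\rho_K(\pi,\mu)\,\Pr_\mu[f=1]\le\Pr_\pi[f=1]+C_0\,\mathrm{NS}_\gamma^{1/4}+\epsilon.$$
*If $\pi$ is uniform on $\{\pm1\}^n$, the factor $\log(2n)$ can be omitted.*

The proof occupies the rest of this section. We may assume that $p_v\ne0$ almost surely under $\pi$. Indeed, add to each $p_v$ a positive constant that avoids its atoms, and let the constant tend to zero. The leaf reached converges pointwise.

For a small absolute constant $c>0$, put
$$\eta=c\epsilon^4/s,\qquad \Delta=\gamma\,(c\eta^5/d^3)^4.$$
Let $T$ be the least even integer exceeding both $d^3/(c\Delta)$ and $\ln n$. We show that $K=T^{300}$ suffices. The condition $T>\ln n$ is used only once, and Appendix C removes it for Boolean features.

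### 4.1 Flat Cubes

A *cube* is a product $Y=Y_1\times\dots\times Y_n$ of sets of size one or two. We write $\|\cdot\|_Y$ for the $L^2$ norm under the uniform distribution on $Y$. To draw an *$a$-cube through $x$*, start from $Y_i=\{x_i\}$ and, independently with probability $a$, add a fresh sample from $\pi_i$.

We use the following random objects throughout.

- $x\sim\pi$, and $Y$ is a $(1/T)$-cube through $x$.
- $C\subseteq Y$ keeps each added value with probability $T^{-4}$, so it is a $T^{-5}$-cube through $x$.
- An independent *step* $\alpha$ consists of a point $y\sim\pi$ and disjoint blocks $B_0,\dots,B_d\subseteq[n]$. Features choose their blocks independently, joining each block with probability $1/T$.
- $Y^*$ is a $(1/T)$-cube through $y$.

Given $Y$, the point $x$ is uniform in $Y$. Given $C$, it is uniform in $C$ and independent of $Y$.

For $A\subseteq\{0,\dots,d\}$, let $x^A$ and $Y^A$ agree with $y$ and $Y^*$ on the blocks indexed by $A$, and with $x$ and $Y$ elsewhere. Each term of a degree-$d$ polynomial $p$ misses some block, so
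$$\sum_A(-1)^{|A|}p(x^A)=0.\tag{1}$$

Fix an offset $o\in[0,1]$, and round nonzero reals toward zero onto the grid $\pm e^{\eta(\mathbb Z+o)}$. A *tag* $\omega$ consists of a leaf and, for each node $v$ on the path to it, a grid value $\omega_v$ whose sign agrees with the path. The tag $\omega(C)$ of a cube is found by following the tree according to the means of the $p_v$ on $C$, and rounding those means. It is undefined if a zero mean is met. A point is a cube, so this also defines $\omega(x)$.

A cube is *$\omega$-flat* if $p_v/\omega_v-1$ has norm at most $2\eta$ on it, for every $v$ on the path of $\omega$. The means then determine the leaf and leave at most five choices for each $\omega_v$. Hence the numbers $m_\omega=\Pr[Y\text{ is }\omega\text{-flat}]$ satisfy
$$\sum_\omega m_\omega\le5^s.\tag{2}$$

**Lemma 2.** *For some offset, with probability at least $1-\mathrm{NS}_\gamma-O(s\eta)$, we have $\omega(C)=\omega(x)$, and $C$ and all the cubes $Y^A$ are $\omega(x)$-flat.*

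*Proof.* For each $i$, draw four independent values from $\pi_i$ and index them by two bits. A uniform $z\in\{\pm1\}^{2n}$ then selects a point $x\sim\pi$, and each $p_v$ has degree at most $2d$ in $z$. Let $Z_0$ be a $\gamma$-random subcube through $z$. Let $Z$ be a $(\Delta/\gamma)$-random subcube of $Z_0$ through $z$.

An independent uniform point of $Z_0$ selects a point $\hat x$, which is a resampling of $x$ at rate at most $\gamma$. So $x$ and $\hat x$ reach the same leaf except with probability $\mathrm{NS}_\gamma$. Given $Z_0$ and $\hat x$, apply Lemma 1 to each node $v$ on the path of $\hat x$. By Markov's inequality, except with probability $O(s\eta)$, all these nodes satisfy
$$\|p_v-a_v\|_Z\le\eta^2|a_v|,\qquad a_v:=\mathbb E_Z\,p_v\ne0.$$

We now place the other cubes inside $Z$. Take the added value of $Y_i$ by flipping the first bit of feature $i$, take $y_i$ by flipping the second, and take the added value of $Y_i^*$ by flipping both. Since $(d+1)/T\le\Delta$, we can arrange that values are added only when the first bit is free in $Z$, and that $i$ joins a block only when the second is. We do this independently across features and independently of $z$. Given $Z$, a feature joins a given block with probability at most $1/(T\Delta)$.

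Put $u=p_v-a_v$. Choose uniform points of $Y$ and $Y^*$, and let $w^A\in Y^A$ be their hybrid. Given $Z$, the point $w^\emptyset$ is uniform in $Z$, and the bits flipped in each block are independent of it. Let
$$\partial_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}u(w^{A'}).$$
A character contributes to $\partial_A$ only if it meets every block indexed by $A$. Parseval's identity therefore gives $\mathbb E\,\partial_A^2\le(8d/(T\Delta))^{|A|}\|u\|_Z^2$. Since $u(w^A)=\sum_{A'\subseteq A}\partial_{A'}$,
$$\mathbb E\max_A\|u\|_{Y^A}\le\left(1+\sqrt{8d/(T\Delta)}\right)^{d+1}\|u\|_Z\le3\eta^2|a_v|.$$
The quantities $|u(x)|$ and $\|u\|_C$ have mean at most $\eta^2|a_v|$.

So, except with probability $O(\eta)$, all these deviations are at most $\eta|a_v|/2$. For a uniformly random offset, $a_v$, $p_v(x)$ and $\mathbb E_C\,p_v$ round to the same value except with probability $O(\eta)$. Take a union bound over the path, and fix a good offset. ∎

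### 4.2 Shadows

There may be infinitely many tags, so the error for each tag must be proportional to its mass. Fix $m\in(0,1]$. Until the end of Section 4.3, the norms $\|\cdot\|_q$ refer to the measure $\pi/m$. A finite measure $\nu$ is *dominated* if $\int P^2\,d\nu\le\|P\|_2^2$ for all $P$ as in Definition 1.

Functions may also depend on an independent auxiliary variable, such as $\alpha$. Degrees and projections then refer to $x$ with that variable fixed. Norms and measures include averaging over it.

**Definition 2.** Put $M=2^{T^8}$ and $t=T^{120}$. A function $f$ is *tame* if
$$\|f\|_q\le M\quad(2\le q\le T^{101}),\qquad \|f-\Pi_jf\|_2\le Me^{-j/T^{100}}\quad(j\ge0).$$
A *shadow* of $f$ is a polynomial $\tilde f$ of degree $t$ with $\|f-\tilde f\|_2\le2^{-T^{19}}$. Unless stated otherwise, we take $\tilde f=\Pi_tf$.

The next three lemmas are proved in Appendix B. In Lemmas 4 and 5, $\nu$ is any dominated measure and the shadows are arbitrary.

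**Lemma 3.** *Suppose $G(C,\alpha,x)$ has degree $d$ as a function of $x\in C$, and $\|G\|_q\le2^{T^4}$ for $2\le q\le T^{101}$. Then $\mathbb E[G\mid x,\alpha]$ is tame.*

Call $f$ *smooth* if $f=\mathbb E[g(C,\alpha)\mid x,\alpha]$, where $0\le g\le1$ and $\|g\|_1\le2^{T^4}$. Smooth functions are tame.

**Lemma 4.** *If $f,g$ are tame, then $\tilde f\tilde g=P+e$, where $P$ has degree $K$ and*
$$\|P-fg\|_2\le2^{-T^{18}},\qquad \int|e|\,d\nu\le2^{-T^{18}}.$$
*In particular, consider a signed sum of at most three terms, each a tame function or a product of two. If its $L^2$ norm is at most $2^{-T^{14}}$, then the same expression in the shadows has absolute value at most $2^{-T^{13}}$, outside $\nu$-measure $2^{-T^{13}}$.*

**Lemma 5.** *Let $u,f$ be smooth, let $0\le a\le4T$ be an integer, and let $2^{-4T}\le b\le1$. Suppose that $u(1-f)^a\le b$ outside $(\pi/m)$-measure $2^{-T^7}$. Then $|\tilde u|\,|1-\tilde f|^a\le2b$ outside $\nu$-measure $2^{-T^4}$.*

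Thus shadows inherit identities and inequalities from the training distribution. It remains to connect them to the polynomials $p_v$, which need not even be integrable.

### 4.3 Shadows Predict Values

Fix a tag $\omega$ with $m=m_\omega>0$, and put $\theta=2^{-T}$. Let $\mathcal Y_0$ be the family of $\omega$-flat cubes, and define
$$\mathcal Y_{j+1}=\{Y\in\mathcal Y_j:\ \Pr[Y^A\in\mathcal Y_j\text{ for all }A\mid Y]\ge\theta\}.$$
The *core* is $\mathcal Y=\bigcap_j\mathcal Y_j$. From any cube in the core, all the $Y^A$ stay in the core with probability at least $\theta$.

Little is lost in forming the core. By symmetry among the $Y^A$, the probability that all lie in $\mathcal Y_j$ but not all in $\mathcal Y_{j+1}$ is at most $2^{d+1}\theta\Pr[Y\in\mathcal Y_j\setminus\mathcal Y_{j+1}]$. Summing over $j$,
$$\Pr[\text{all }Y^A\text{ are }\omega\text{-flat, but }Y\notin\mathcal Y]\le2^{d+1}\theta m.\tag{3}$$

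Write $H(x)=\Pr[Y\in\mathcal Y\mid x]$ and $H(C)=\Pr[Y\in\mathcal Y\mid C]$. We claim that
$$H(x)\ge2^{-7T^3}\quad\Longrightarrow\quad\Pr[H(C)\ge H(x)/2\mid x]\ge7/8.\tag{4}$$
Given $x$, the law of $Y$ is a product measure, and conditioning it on $\mathcal Y$ has relative entropy $\ln(1/H(x))$. The cube $C$ is a function of a random set of coordinates of $Y$, each included with probability at most $2T^{-4}$. By Shearer's inequality, the relative entropy for $C$ is at most $10/T$. Its likelihood ratio is $H(C)/H(x)$, so Pinsker's inequality gives (4).

Put $\vartheta_j=2^{-6T(j+1)}$.

**Lemma 6.** *Let $v$ be on the path of $\omega$, and let $\phi=p_v/\omega_v$. Let $F_0=\mathbb E[g_0(C)\mid x]$, where $0\le g_0\le\mathbf 1[H(C)\ge\vartheta_0]$. For every dominated $\nu$,*
$$\nu\left\{|\tilde F_0|\ge\eta\ \text{ and }\ \left|\phi-\widetilde{F_0\phi}/\tilde F_0\right|\ge\tfrac14\right\}\le2^{-T}.$$

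*Proof.* Let $L=T^2$. For $1\le j\le L$, put $g_j=\mathbf 1[H(C)\ge\vartheta_j]$ and $F_j=\mathbb E[g_j\mid x]$. Then $F_j\le H/\vartheta_j$. Define the prediction error and the bad event at stage $j$ by
$$R_j=\phi-\widetilde{F_j\phi}/\tilde F_j,\qquad \mathcal E_j=\{|\tilde F_j|\ge\eta,\ |R_j|\ge\epsilon_j\},\qquad \epsilon_j=2^{-(d+2)j-2}.$$
Consider the measures obtained from $\nu$ by resampling at a rate of at least $1-(1-1/T)^j$. They are dominated, as one sees by conditioning on the resampled set and its new values. Let $b_j$ be the supremum of the masses they give to $\mathcal E_j$. We bound $b_j$ in terms of $b_{j+1}$, and then bound $b_L$.

*Choosing steps.* Call $\alpha$ *good for $C$* if
$$\Pr[Y^A\in\mathcal Y\text{ for all }A\mid C,\alpha]\ge\theta H(C)/2.$$
The left side is at most $H(C)$, and its mean over $\alpha$ is at least $\theta H(C)$. So the good steps have probability $w(C)\ge\theta/2$. For $j<L$, define
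$$U(x,\alpha)=\mathbb E\left[g_j(C)\,\mathbf 1[\alpha\text{ is good for }C]\,\frac{\theta}{2w(C)}\ \middle|\ x,\alpha\right].$$
Given $x$ and $\alpha$, the cube $Y^A$ is a $(1/T)$-cube through $x^A$. Hence
$$\mathbb E_\alpha U=\frac\theta2F_j,\qquad U\le\frac{2H(x^A)}{\theta\vartheta_j}\quad\text{for every }A.\tag{5}$$

Write $\phi_A=\phi(x^A)$. Write $F_\emptyset=F_j(x)$, and $F_A=F_{j+1}(x^A)$ for $A\ne\emptyset$. Define $R_A$ in the same way.

We have $\|H\|_1\le1$, and hypercontractivity on flat cubes gives $\|H|\phi|^q\|_1\le(2q^{d/2})^q$. So $U$ and $F_A$ are smooth, and $U\phi_A$ and $F_A\phi_A$ are tame by Lemma 3. For $A\neq\emptyset$, we use $\tilde F_{j+1}(x^A)$ and $\widetilde{F_{j+1}\phi}(x^A)$ as the shadows of $F_A$ and $F_A\phi_A$.

*Propagating an error.* Fix a measure $\nu'$ from the definition of $b_j$. Suppose that $x\in\mathcal E_j$ and $|\tilde U|\ge\tau:=\theta\eta/4$. We show that some $x^A$ with $A\ne\emptyset$ lies in $\mathcal E_{j+1}$, outside measure $2^{d+3-T^4}$.

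Let $A\ne\emptyset$. If $F_A<1/2$, then $H(x^A)<2\vartheta_{j+1}$ by (4), and so $U\le2^{-4T}$ by (5). Thus $U(1-F_A)^{4T}\le2^{-4T}$ everywhere. Lemma 5 and $|\tilde U|\ge\tau$ give $\tilde F_A\ge1/3$.

Next apply Lemma 4 to the identity $(U\phi_A)F_A-U(F_A\phi_A)=0$. For every $A$,
$$\left|\frac{\widetilde{U\phi_A}}{\tilde U}-\frac{\widetilde{F_A\phi_A}}{\tilde F_A}\right|\le\frac{2^{-T^{13}}}{\tau\eta}.$$
By (1) and the linearity of $\Pi_t$, the alternating sums of $\phi_A$ and of $\widetilde{U\phi_A}$ both vanish. Hence $|\sum_A(-1)^{|A|}R_A|\le\epsilon_j/2$. Since $|R_\emptyset|\ge\epsilon_j$, some nonempty $A$ has $|R_A|\ge\epsilon_{j+1}$, as claimed.

*Counting steps.* On $\mathcal E_j$, equation (5) gives $\mathbb E_\alpha|\tilde U|\ge2\tau$. Also,
$$|\tilde U|\le\tau+2\cdot\mathbf 1[|\tilde U|\ge\tau]+|\tilde U|\,\mathbf 1[|\tilde U|>2].$$
By Lemma 5 with $a=0$ and $b=1$, and Cauchy–Schwarz, the last term integrates to at most $2^{4T^3-T^4/2}$. The point $x^A$ is a resampling of $x$ at rate $|A|/T$. Integrating over $\mathcal E_j$ therefore gives
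$$\tau\,\nu'(\mathcal E_j)\le2^{d+2}b_{j+1}+2^{-T^4/3}.$$
So $b_j\le2^{2T}(b_{j+1}+2^{-T^4/3})$. Iterating $L$ times, the lemma follows once we show
$$b_L\le2^{-T^4/4}.\tag{6}$$

*The last stage.* Let $N$ be the set of features that are not resampled. Each feature belongs to $N$ with probability at most $e^{-T}<1/n$, so $\Pr[|N|>K]\le1/K!$. For each fixed $N$ the resampled measure is dominated, and gives mass at most $2^{7T^3}/\eta^2$ to $\{|\tilde F_L|\ge\eta\}$. Thus the case $|N|>K$ contributes less than $2^{-T^5}$.

If $|N|\le K$, then after fixing the fresh values, every indicator function has degree $K$. The resampled measure is therefore at most $\pi/m$. By Chebyshev's inequality, outside $(\pi/m)$-measure $2^{-T^5}$, both $F_L$ and $F_L\phi$ are within $2^{-T^{13}}$ of their shadows, and $|F_L\phi|\le2^{T^9}$. There, $|\tilde F_L|\ge\eta$ implies $|\phi|\le2^{T^9+1}/\eta$, and hence $|R_L|<\epsilon_L$. This proves (6). ∎

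### 4.4 Proof of Theorem 2

Let $r=\rho_K(\pi,\mu)$, and assume $r>0$. Choose a finite set $\Omega$ of tags of positive mass such that, in Lemma 2, also requiring $\omega(x)\in\Omega$ costs probability at most $\eta$.

For $\omega\in\Omega$, let $g_\omega(C)$ indicate that $\omega(C)=\omega$, that $C$ is $\omega$-flat, and that $H(C)\ge\vartheta_0$ for the core of $\omega$. Put $F_\omega=\mathbb E[g_\omega\mid x]$, and put $F_\omega=0$ for the other tags. Then $\sum_\omega F_\omega\le1$.

The event that $Y$ lies in the core of $\omega(C)$ while $H(C)<\vartheta_0$ has probability at most $\vartheta_0$. Together with Lemma 2, (2) and (3), this gives
$$\mathbb E_\pi[1-F_{\omega(x)}(x)]\le\xi,\qquad\text{where }\eta\le\xi=\mathrm{NS}_\gamma+O(s\eta).\tag{7}$$
We may assume that $\xi$ is below a small constant.

*A large shadow identifies the leaf.* The measure $r\mu/m_\omega$ is dominated for $m=m_\omega$. By (2), the exceptional sets of Lemma 6, over all $\omega$ and $v$, have total $r\mu$-measure at most $s5^s2^{-T}\le\eta$.

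Outside these sets, suppose $|\tilde F_\omega(x)|\ge\eta$ but $x$ does not reach the leaf of $\omega$. Then $\phi(x)\le0$ for some $\phi=p_v/\omega_v$, so
$$|\Pi_t(F_\omega(\phi-1))(x)|\ge\tfrac34|\tilde F_\omega(x)|.$$
Let $V(x)$ be the sum of $\tilde F_\omega(x)^2$ over these wrong tags, with $V=0$ on the exceptional sets. By flatness,
$$r\,\mathbb E_\mu V\le2\sum_{\omega,v}\mathbb E\left[g_\omega(C)\,(p_v(x)/\omega_v-1)^2\right]\le8s\eta^2.$$
By Markov's inequality, $V<\eta$ outside $r\mu$-measure $8s\eta$. We conclude that, outside $r\mu$-measure $O(\xi)$,
$$|\tilde F_\omega(x)|\ge\sqrt\eta\quad\Longrightarrow\quad x\text{ reaches the leaf of }\omega.\tag{8}$$

*Some shadow is large.* Let $\Omega_0\subseteq\Omega$ contain the tags whose leaf outputs $0$. For independent uniform signs $\sigma_\omega$, put
$$S=\sum_{\omega\in\Omega_0}F_\omega,\qquad G=\sum_{\omega\in\Omega_0}\sigma_\omega F_\omega.$$
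Take $m=1$ and $\nu=r\mu$. Both functions are tame by Lemma 3. Whether or not $\omega(x)\in\Omega_0$, we have $|G^2-S|\le4(1-F_{\omega(x)}(x))$. So (7) and Lemma 4 give
$$\int\mathbb E_\sigma|\tilde G^2-\tilde S|\,d\nu\le5\sqrt\xi.\tag{9}$$

Suppose that $f(x)=1$ and (8) holds. Then $\tilde F_\omega^2<\eta$ for all $\omega\in\Omega_0$. Over the signs, $\tilde G^2$ has mean $W=\sum_{\Omega_0}\tilde F_\omega^2$ and variance
$$2\Big(W^2-\sum_{\Omega_0}\tilde F_\omega^4\Big)\ge2W(W-\eta).$$
Hence both $|\tilde S-W|$ and $W-\eta$ are at most the $L^2$ norm of $\tilde G^2-\tilde S$ over $\sigma$. This is a quadratic in the signs, so
$$|\tilde S|\le\eta+16\,\mathbb E_\sigma|\tilde G^2-\tilde S|.$$
By (9), $f(x)=1$ therefore implies $|\tilde S(x)|\le2\xi^{1/4}$, outside $\nu$-measure $O(\xi^{1/4})$. Finally, by (7),
$$\int(1-\tilde S)^2d\nu\le\mathbb E_\pi(1-S)^2\le\Pr_\pi[f=1]+\xi.$$
Markov's inequality gives $r\Pr_\mu[f=1]\le\Pr_\pi[f=1]+O(\xi^{1/4})$. The choice of $\eta$ completes the proof. ∎

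## 5 Neural Networks

**Definition 3.** A *network* has $s$ neurons in $D$ layers. The input to a neuron is a polynomial of degree $k$ in $x$, plus any linear combination of outputs from earlier layers. Its activation function is an ordinary polynomial of degree at most $\ell$ on each of $(-\infty,0)$ and $[0,\infty)$, where $\ell\geq 1$. The network outputs any Boolean function of the signs of the neurons' inputs. Its *degree* is $d=k\ell^{D-1}$.

ReLU and threshold networks have $\ell=1$. The semi-algebraic classes of [ALL26], including their semi-algebraic subspace juntas, have $D=1$.

Once the signs in earlier layers are known, the input to a neuron is a polynomial of degree $d$. So a network is a decision tree of depth $s$ and degree $d$, whose leaves are its activation patterns.

**Lemma 7.** *Under any product distribution, this tree has $\mathrm{NS}_\gamma=O(sd\,\gamma^{1/(2D)})$ for $\gamma\le1/2$.*

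*Proof.* Put $\delta=(2\gamma)^{1/D}$. Let $Z_0$ be a $1$-cube through $x$, and let $Z_j$ be a $\delta$-random subcube of $Z_{j-1}$ through $x$. We guess the activation pattern from these cubes alone. The guesses for earlier layers determine polynomials for layer $j$, and we guess the majority sign of each on $Z_j$.

These polynomials depend only on $Z_0,\dots,Z_{j-1}$, given which $x$ is uniform in $Z_{j-1}$. By Theorem 1, each has a different sign at $x$ from our guess with probability $O(d\sqrt\delta)$. So the whole guess is correct for $x$ except with probability $O(sd\sqrt\delta)$. The same holds for an independent uniform point of $Z_D$, and that point is a resampling of $x$ at rate $\gamma$. ∎

**Theorem 3.** *There is an absolute constant $C_1$ such that the following holds. Let $\pi$ be a product distribution, let $\epsilon\in(0,1/2)$, and put*
$$K(\epsilon)=\left\lceil(\log 4n)^{C_1}(sd/\epsilon)^{C_1D}\right\rceil.$$
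*For all networks $f,h$ with these parameters and every distribution $\mu$,*
$$\rho_{K(\epsilon)}(\pi,\mu)\,\Pr_\mu[h\ne f]\le\Pr_\pi[h\ne f]+\epsilon.$$
*For uniform Boolean features, the logarithmic factor can be omitted.*

*Proof.* The event $h\ne f$ is computed by a network with $2s$ neurons in $D$ layers. By Lemma 7, some $\gamma=(\epsilon/(sd))^{O(D)}$ has $C_0\mathrm{NS}_\gamma^{1/4}\le\epsilon/2$. Apply Theorem 2 with $\epsilon/2$. ∎

We may apply the theorem to just the features that $f$ and $h$ read. As in [ALL26], all other features may then shift arbitrarily.

**Theorem 4.** *Let $\mathcal F$ be a class of such networks containing the ground truth $f$. Let $\pi$ be a product distribution, let $r\in(0,1]$, and let $\epsilon,\delta\in(0,1/2)$. Then*
$$O\left(\frac{\mathrm{VCdim}(\mathcal F)}{r\epsilon}\log\frac1{\delta r\epsilon}\right)$$
*samples from $\pi$ suffice for the following to hold with probability $1-\delta$. Every consistent $h\in\mathcal F$ has error at most $\epsilon$ on every $\mu$ with $\rho_{K(r\epsilon/2)}(\pi,\mu)\ge r$.*

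*Proof.* By [BEHW89], with this many samples every consistent $h$ has error at most $r\epsilon/2$ under $\pi$. Apply Theorem 3. ∎

Here the family of permitted test distributions does not depend on which hypothesis the learner chooses.

**Dependent features.** In a causal model, $x_i=g_i(x_{\mathrm{pa}(i)},u_i)$ along a directed acyclic graph, where the noise variables $u_i$ are independent.

**Corollary 1.** *Suppose $\pi$ comes from a causal model in which each feature has at most $a$ ancestors, counting itself. Then Theorem 3 holds with $d$ replaced by $ad$ and the resulting $K$ multiplied by $a$.*

*Proof.* Given $x$, draw each $u_i$ independently from its conditional law given $x_i$ and $x_{\mathrm{pa}(i)}$. Under $\pi$ this recovers the product law of $u$. With the randomness of these draws fixed, a polynomial of degree $K$ in $u$ has degree $aK$ in $x$. So the ratio $\rho_K$ for $u$ is at least $\rho_{aK}(\pi,\mu)$, which we may assume is positive.

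Each structural equation involves at most $a$ features, so it holds almost surely under $\mu$ too. Thus $x$ is the same function of $u$ under both distributions. As functions of $u$, the networks have degree $ad$, and Theorem 3 applies. ∎

**Limits of the theorem.** Some assumption on $\pi$ is needed. There are pairs of distributions on $\{0,1\}^n$ that agree on every set of $\Omega(\sqrt n)$ bits, but which OR distinguishes with constant advantage [BIVW16].

The exponent must also grow linearly with $D$. A layer of $w$ ReLUs computes a sawtooth with $w$ pieces, and composition multiplies the number of pieces [Tel16]. Applied to a sum of bits, $D-1$ such layers and a final threshold compute the parity of $w^{D-1}$ bits. Conditioning uniform bits on this parity leaves $\rho_K=1$ whenever $2K<w^{D-1}$, while raising the acceptance probability from $1/2$ to $1$.

## 6 Agnostic Generalization

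Let $\mathcal D$ and $\mathcal D'$ be arbitrary labeled distributions with input marginals $\pi$ and $\mu$, where $\pi$ is a product distribution. For a class $\mathcal F$ of networks, put
$$\mathrm{opt}=\inf_{f\in\mathcal F}\mathrm{err}_{\mathcal D}(f),\qquad \lambda=\inf_{f\in\mathcal F}\big(\mathrm{err}_{\mathcal D}(f)+\mathrm{err}_{\mathcal D'}(f)\big).$$

**Theorem 5.** *Let $r\in(0,1]$ and $\epsilon\in(0,1/2)$. There is $K=(\log4n)^{O(1)}(sd/(r\epsilon))^{O(D)}$ such that, whenever $\rho_K(\pi,\mu)\ge r$, every $h\in\mathcal F$ with $\mathrm{err}_{\mathcal D}(h)\le\mathrm{opt}+r\epsilon/2$ satisfies*
$$\mathrm{err}_{\mathcal D'}(h)\le\frac{\mathrm{opt}+\lambda}{r}+\epsilon.$$
*If $\mathcal X$ is finite, then polynomial regression on training data alone finds a hypothesis with this guarantee, with probability $1-\delta$, in time*
$$(n|\mathcal X|)^{(sd/(r\epsilon))^{O(D)}}\,\mathrm{polylog}(1/\delta).$$

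*Proof.* For each $f\in\mathcal F$, Theorem 3 gives
$$\mathrm{err}_{\mathcal D'}(h)\le\mathrm{err}_{\mathcal D'}(f)+\frac{\mathrm{err}_{\mathcal D}(h)+\mathrm{err}_{\mathcal D}(f)+r\epsilon/2}{r}.$$
Use $r\le1$ and take the infimum over $f$.

For the algorithm, encode each feature by indicator variables. The $L^1$ regression algorithm of [KKMS08] has the following guarantee. If each $f\in\mathcal F$ is within $\epsilon'$ of a degree-$j$ polynomial in $L^2(\pi)$, it finds a degree-$j$ threshold function $h$ with error $\mathrm{opt}+O(\epsilon')$. Its running time is polynomial in $(n|\mathcal X|)^j$, $1/\epsilon'$ and $\log(1/\delta)$.

Since $\|f-\Pi_jf\|_2^2=O(\mathrm{NS}_{1/j})$, Lemma 7 allows $\epsilon'=cr\epsilon$ with $j=(sd/(r\epsilon))^{O(D)}$. The event $h\ne f$ is computed by the tree for $f$ followed by one test of degree $j$. That test adds $O(j\sqrt\gamma)$ to $\mathrm{NS}_\gamma$. Theorem 2 therefore gives the same displayed inequality. ∎

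## 7 Open Problems

**The exponents.** What is the least order of overlap that suffices? In particular, can the factor $\log n$ be removed for every feature space?

**Wide networks.** A network of unbounded width can compute parity. Can a margin condition replace the number of neurons in Theorem 3?

**Recovering the subspace.** The algorithm of Theorem 5 generalizes without identifying the relevant subspace. We do not resolve the question in [ALL26] of recovering it efficiently.

## 8 AI Disclosure

This paper was written by Claude, an AI system. Its proofs have not been independently checked.

## References

- [AKK+05] N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn, D. Ron. Testing Reed–Muller codes. *IEEE Trans. Inf. Theory*, 2005.
- [ALL26] S. Aaronson, L. L. Lee, J. Li. Sparsity and out-of-distribution generalization. arXiv:2603.07388.
- [Baz09] L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.
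- [BBC+10] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.
- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- [BIVW16] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- [Bou80] J. Bourgain. Walsh subspaces of $L^p$ product spaces. *Séminaire d'analyse fonctionnelle*, 1979–80.
- [Bra10] M. Braverman. Polylogarithmic independence fools $\mathsf{AC}^0$ circuits. *J. ACM*, 2010.
- [DGJ+10] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 2010.
- [DKN10] I. Diakonikolas, D. Kane, J. Nelson. Bounded independence fools degree-2 threshold functions. *FOCS*, 2010.
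- [Gau27] Near-optimal independence for fooling Gaussian PTFs. arXiv:2612.47788.
- [GOWZ10] P. Gopalan, R. O'Donnell, Y. Wu, D. Zuckerman. Fooling functions of halfspaces under product distributions. *CCC*, 2010.
- [GSSV24] S. Goel, A. Shetty, K. Stavropoulos, A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. *NeurIPS*, 2024.
- [Kan11] D. Kane. $k$-independent Gaussians fool polynomial threshold functions. *CCC*, 2011.
- [Kan17] D. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.*, 2017.
- [KKL17] V. Kabanets, D. Kane, Z. Lu. A polynomial restriction lemma with applications. *STOC*, 2017.
- [KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- [KSV24] A. Klivans, K. Stavropoulos, A. Vasilyan. Testable learning with distribution shift. *COLT*, 2024.
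- [KSV26] A. Klivans, K. Stavropoulos, A. Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Ope26] OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, September 2026.
- [Raz09] A. Razborov. A simple proof of Bazzi's theorem. *ACM Trans. Comput. Theory*, 2009.
- [Tel16] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

## A Proofs of Theorem 1 and Lemma 1

We include a proof of Theorem 1 for completeness, and claim no novelty for it.

*Proof of Theorem 1.* We may assume that $d\le\sqrt m$ and that $p$ never vanishes. Let $V_j$ be the space of polynomials of degree at most $j$. Let $E_j$ project orthogonally onto $|p|^{1/2}V_j\ominus|p|^{1/2}V_{j-1}$, which has dimension $\binom mj$. Put $\Gamma=\sum_j(m-2j)E_j$.

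Multiplication by $x_i$ is symmetric and raises degree by at most one. So it is block tridiagonal, say $X=X_-+X_0+X_+$. Conjugating by $\sum_j(\sqrt{-1})^jE_j$ and by its inverse, and subtracting, gives $\|X_+-X_-\|\le1$. Hence $\|\Gamma X-X\Gamma\|\le2$, and
$$\sum_{y:\,y_i\ne x_i}\Gamma_{xy}^2\le1\quad\text{for all }x,i.$$
Let $a_j=2^{-m}\sum_{\mathrm{dist}(x,y)=j}\Gamma_{xy}^2$. Then $\sum_jja_j\le m=\sum_ja_j$, so $a_1\ge m-2a_0$. Let $a_*$ be the part of $a_1$ that comes from sensitive edges. Each edge has $\Gamma_{xy}^2\le1$, so the average sensitivity is at most $2a_0+a_*$.

Let $\Sigma$ be multiplication by $\mathrm{sign}(p(x))\prod_ix_i$. Parity is orthogonal to all lower degrees, so $E_j\Sigma E_k=0$ when $j+k<m-d$. Draw $(j,k)$ with probability $2^{-m}\|E_j\Sigma E_k\|_F^2$, and put $A=2j-m$ and $B=m-2k$. Each is distributed as a sum of $m$ uniform signs, and $B\le A+2d$.

For $\psi(a)=a|a|$ and $a\ge b$, we have $(a-b)^2\le2(\psi(a)-\psi(b))$. Therefore
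$$\mathbb E(A-B)^2\le\mathbb E(A+2d-B)^2\le2\,\mathbb E[\psi(A+2d)-\psi(A)]\le16d\sqrt m.$$
Finally, $\mathbb E(A-B)^2=2^{-m}\|\Gamma\Sigma+\Sigma\Gamma\|_F^2\ge4(a_0+a_*)$. ∎

*Proof of Lemma 1.* Put $R=1000d^2$, $m=\lfloor R/\delta\rfloor$ and $J=\lceil m^{1/4}\rceil$. If $J<R$, the bound is trivial. Otherwise, assign the coordinates independently to $m$ disjoint blocks, with probability $\delta/R$ for each block. Let $Z$ be the subcube through a uniform $x$ that frees the first $R$ blocks.

Let $q(z_1,\dots,z_m)$ be the value of $p$ after multiplying block $b$ of $x$ by $z_b$, for every $b$. The law of $q$ is invariant under permutations and sign changes of $z$. Let $q_j$ be its restriction to the first $j$ variables, with the others set to $1$. Put
$$\psi_j=\mathrm{Inf}_1(q_j)/\|q_j\|_2^2,\qquad\text{where }\mathrm{Inf}_i(g)=\sum_{S\ni i}\hat g(S)^2.$$

Viewed as a function of the fixed variables, $\psi_j$ is a ratio of polynomials of degree $2d$. So each event $\{\psi_j>a\}$ is a threshold function of degree $2d$. Moreover, $\psi_{j+1}$ lies between the two values of $\psi_j$ for $z_{j+1}=\pm1$. Apply Theorem 1 and symmetry, and integrate over $a\in[0,1]$, to get
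$$\mathbb E|\psi_{j+1}-\psi_j|\le16d/\sqrt{m-j}.$$
Symmetry also gives $\mathbb E\psi_J\le d/J$. Thus $\mathbb E\psi_R=O(dm^{-1/4})$, and
$$\mathbb E\left[\mathrm{Var}(q_R)/\|q_R\|_2^2\right]\le R\,\mathbb E\psi_R=O(d^3\delta^{1/4}).$$

It remains to compare $q_R$ with $p|_Z$. Fix $Z$ with $\mathrm{Var}_Z(p)>0$. Then $q_R$ arises by replacing each free variable by $\pm z_b$, with an independent uniform sign and index $b\le R$. Normalize $p|_Z$ to a polynomial $u$ of mean zero and norm one, and let $u'$ be the result of these substitutions in $u$.

Substitute one variable at a time. If the current polynomial is $f+x_ig$, its squared norm changes by $\pm2\langle f,z_bg\rangle$. So the squared norm is a martingale, and likewise so is the influence of each remaining variable. We have
$$|\langle f,z_bg\rangle|\le\mathrm{Inf}_b(f)^{1/2}\|g\|_2+\|f\|_2\,\mathrm{Inf}_b(g)^{1/2},$$
so the increment has variance at most $16d\|f\|_2^2\|g\|_2^2/R$.

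Stop when the squared norm leaves $(1/2,3/2)$. The total variance is at most $(24d/R)\sum_i\mathrm{Inf}_i(u)\le24d^2/R$. Hence $\|u'\|_2^2\ge1/2$ with probability at least $0.9$.

A nonconstant monomial becomes constant with probability at most $d/R$, so the squared mean of $u'$ has expectation at most $d/R$. Also $\mathbb E\|q_R\|_2^2=\mathbb E_Z\,p^2$. With probability at least $1/2$, therefore,
$$\mathrm{Var}(q_R)\ge\mathrm{Var}_Z(p)/4\quad\text{and}\quad\|q_R\|_2^2\le10\,\mathbb E_Z\,p^2.$$
This proves the lemma. ∎

## B Proofs of Lemmas 3, 4 and 5

*Proof of Lemma 3.* The norm bounds follow from Jensen's inequality. For the tail, let $\Pi_j\psi=0$. On a cube $C$, the weight of $\psi$ in degrees at most $d$ is at most $2^d$ times its noise stability at correlation $1/2$. Averaged over $C$, this noise is resampling at rate $T^{-5}/4$. Since $G$ has degree $d$ on $C$,
$$|\langle G,\psi\rangle|\le\|G\|_2\,2^{d/2}(1-T^{-5}/4)^{j/2}\|\psi\|_2.$$
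Take the supremum over $\psi$ of norm one. ∎

The other two proofs use an elementary estimate. For even $q$, let $\mathcal B(b,a)$ be $|b|^q$ minus its first-order Taylor approximation at $a$. For complex $a,b$,
$$\frac1{64q}\le\frac{\mathcal B(b,a)}{|b-a|^2\max(|a|,|b|)^{q-2}}\le\frac{q^2}2.\tag{10}$$
Indeed, the Hessian of $|z|^q$ lies between $q|z|^{q-2}$ and $q^2|z|^{q-2}$. For the lower bound, use the integral form of the remainder on the $1/(4q)$ fraction of the segment nearest the endpoint of larger modulus. There $|z|^{q-2}$ is at least half its maximum.

*Proof of Lemma 4.* We first prove a form of an inequality of Bourgain [Bou80]. In one coordinate, let $a=\mathbb Ef$ and $|z|=1/(8q^2)$. By (10), $\mathcal B(a+z(f-a),a)\le\mathcal B(f,a)$. Taking expectations shows that $\mathsf N_z$ is a contraction on $L^q$, and this tensorizes. Cauchy's formula then gives
$$\|f^{=j}\|_q\le(8q^2)^j\|f\|_q.\tag{11}$$

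Put $Q=T^{101}$ and $1/Q'=1/2-1/Q$. For tame $g$, Hölder's inequality and (11) with $q=4$ give
$$\|g^{=j}\|_{Q'}\le\|g^{=j}\|_2^{1-4/Q}\|g^{=j}\|_4^{4/Q}\le2Me^{-j/(2T^{100})}.$$
Take $t'=T^{230}$ and $P=\Pi_tf\cdot\Pi_{t'}g$. By (11), $\|\Pi_tf\|_Q\le2(8Q^2)^tM$. Hence
$$\|fg-P\|_2\le\|f-\Pi_tf\|_{Q'}\|g\|_Q+\|\Pi_tf\|_Q\|g-\Pi_{t'}g\|_{Q'}\le2^{-T^{18}}.$$
The remainder is
$$e=(\tilde f-\Pi_tf)\,\tilde g+\Pi_tf\,(\tilde g-\Pi_{t'}g).$$
Each factor has degree at most $K$. By Cauchy–Schwarz and domination, $\int|e|\,d\nu\le8M2^{-T^{19}}$.

For the last assertion, the expression in the shadows is a degree-$K$ polynomial of norm at most $2^{1-T^{14}}$, plus at most three remainders. Apply domination and Markov's inequality. ∎

*Proof of Lemma 5.* We show that high powers of smooth functions are close to tame functions, and then apply Lemma 4 one factor at a time.

*Step 1: smooth functions are noisy versions of nearly bounded ones.* Let $f=\mathbb E[g(C)\mid x]$, with $\alpha$ fixed. We claim that for even $q$,
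$$\|\mathsf N_{1+\kappa}f\|_q\le\|g\|_q\qquad\text{if }0\le\kappa\le T^{-5}/(2048q^5).\tag{12}$$
By tensorization, it suffices to treat one coordinate and arbitrary real $g$. Let $a=f(x)$ and $b=f(y)$ for independent $x,y$, and put $W=(a-b)^2\max(|a|,|b|)^{q-2}$. For every real $z$,
$$\mathcal B(z,a)+\mathcal B(z,b)\ge W/(1024q^3).$$
To see this, suppose $|a|\ge|b|$. If $|z-a|\ge|a-b|/(4q)$, apply (10) to the first term. Otherwise $|z|^{q-2}\ge|a|^{q-2}/2$ and $|z-b|\ge|a-b|/2$, and we apply (10) to the second.

Taking $z=g(\{x,y\})$ and using symmetry,
$$\mathbb Eg^q-\mathbb Ef^q=\mathbb E\,\mathcal B(g(C),f(x))\ge T^{-5}\,\mathbb EW/(2048q^3).$$
On the other hand, Jensen's inequality gives $\mathbb E(\mathsf N_{1+\kappa}f)^q\le\mathbb E(a+\kappa(a-b))^q$. By symmetry and (10), the latter exceeds $\mathbb Ef^q$ by
$$\frac{\kappa q}2\,\mathbb E[(a^{q-1}-b^{q-1})(a-b)]+\mathbb E\,\mathcal B(a+\kappa(a-b),a)\le\kappa q^2\,\mathbb EW.$$
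This proves (12).

Take $\kappa=T^{-81}$ and $\varrho=1/(1+\kappa)$. Let $G$ be $\mathsf N_{1+\kappa}f$ clipped to $[-2,2]$, and put $f^\circ=\mathsf N_\varrho G$. For smooth $f$, inequality (12) with $q=2$ and with $q=2T^{15}$ gives
$$\|G\|_2\le2^{T^4},\qquad \|f-f^\circ\|_2\le2^{-T^{15}/2}.$$

*Step 2: products are tame.* For $y\sim\pi$, let $x_{B\leftarrow y}$ be $x$ with its coordinates in $B$ taken from $y$. Define
$$\nabla_Aw(x)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}w(x_{B\leftarrow y}),$$
$$J_j(w)^2=\sum_{|A|=j}\|\nabla_Aw\|_2^2=2^j\sum_S\binom{|S|}j\|w^{=S}\|_2^2.$$

Fix $x$, and consider the product measure with factors $\varrho\delta_{x_i}+(1-\varrho)\pi_i$. In one coordinate, the map $G\mapsto\varrho(G(y_i)-G(x_i))$ kills constants. Its squared norm from $L^2$ of this factor to $L^2(\pi_i)$ is at most $1/\kappa$. The orthogonal decomposition for this product measure therefore gives
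$$\sum_{|A|=j}\mathbb E_y(\nabla_Af^\circ(x))^2\le\kappa^{-j}\,\mathsf N_\varrho(G^2)(x)\le4\kappa^{-j}.\tag{13}$$
Integrating the first inequality gives $J_j(f^\circ)\le2^{T^4}\kappa^{-j/2}$.

Let $g$ be $u^\circ$ or $1-f^\circ$. The product rule reads
$$\nabla_A(wg)(x)=\sum_{B\subseteq A}\nabla_Bw(x)\,\nabla_{A\setminus B}g(x_{B\leftarrow y}).$$
By Cauchy–Schwarz and (13),
$$J_j(wg)\le3\sum_i\binom jiJ_i(w)\,\kappa^{-(j-i)/2}.$$
So a product $w$ of $l\le T^7$ such factors, beginning with $u^\circ$, satisfies $J_j(w)\le3^l2^{T^4}(l/\sqrt\kappa)^j$. Consequently,
$$\sum_S(1+\kappa/l^2)^{|S|}\|w^{=S}\|_2^2=\sum_j\left(\frac\kappa{2l^2}\right)^jJ_j(w)^2\le2\cdot9^l4^{T^4}.$$
Since also $|w|\le3^l$, the function $w$ is tame.

*Step 3: taking powers.* Let $k=T^5$, and build $w=(u^\circ(1-f^\circ)^a)^k$ one factor at a time. Replacing the newest factor by $u$ or $1-f$ changes a partial product by at most $2^{-T^{14}}$ in $L^2$. So Lemma 4 applies at each of the at most $T^7$ multiplications.

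By Chebyshev's inequality, $|\tilde u|,|\tilde f|\le2^{T^5}$ outside $\nu$-measure $2^{-T^5}$. Outside this set and the exceptional sets of Lemma 4,
$$\left|\tilde w-(\tilde u(1-\tilde f)^a)^k\right|\le T^7\,2^{-T^{13}}\,2^{(T^5+1)T^7}\le b^k.$$
The hypothesis gives $\|(u(1-f)^a)^k\|_2\le b^{k-1}\|u\|_2+2^{-T^7/2}$. By Step 1 and $\|u\|_2\le 2^{T^4/2}$, it follows that $\|\tilde w\|_2\le2^{T^4}b^k$. Hence $|\tilde w|\le(3b/2)^k$ outside $\nu$-measure $2^{-T^5}$. Taking $k$-th roots proves the lemma. ∎

## C Boolean Features

Let $\pi$ be uniform on $\{\pm1\}^n$. We prove (6) without assuming $T>\ln n$, keeping the notation of Lemma 6. Put $\vartheta=\vartheta_{L+1}$ and $\Lambda=2^{T^7}$.

Write the resampled point as $y=x\cdot w$, where $x$ has law $\nu$. Here $w$ equals $1$ on the kept set $N$ and is uniform elsewhere. For each fixed $w$, the law of $y$ is dominated. Given $w$, the coordinates belong to $N$ independently, each with probability at most $2e^{-T}$.

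Let $C^N$ be the cube $C$ with the coordinates in $N$ freed. Define the smooth functions
$$v_N(x)=\Pr[H(C)\ge\vartheta\text{ and }\|\phi\|_{C^N}\le\Lambda\mid x],\qquad V_w=\mathbb E[v_N\mid w].$$

Fix $w$. We can couple $C^N$ with $Y$ so that $C^N$ keeps each free coordinate of $Y$ independently, with probability at most $2T^{-4}$. Let $H'(C^N)=\Pr[Y\in\mathcal Y\mid C^N]$ under this coupling. The proof of (4) applies to $H'$ as well. So if $H(x)\ge2\vartheta$, then both $H(C)$ and $H'(C^N)$ are at least $\vartheta$ with probability at least $3/4$.

The event that $H'(C^N)\ge\vartheta$ and $\|\phi\|_{C^N}>\Lambda$ has $(\pi/m)$-measure at most $4/(\vartheta\Lambda^2)$. Hence $H\ge2\vartheta$ implies $V_w\ge1/2$, outside measure $16/(\vartheta\Lambda^2)\le2^{-T^7}$. Where $H<2\vartheta$, we have $F_L\le2^{-4T}$. Lemma 5 now shows that, outside measure $2^{-T^4}$,
$$y\in\mathcal E_L\quad\Longrightarrow\quad\mathbb E[\tilde v_N(y)\mid x,w]=\tilde V_w(y)\ge1/3.\tag{14}$$

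Call $(y,N)$ *safe* if $\phi$ has norm at most $\Lambda^2$ on the subcube through $y$ that frees $N$. Then
$$|\tilde v_N|\le\tfrac16+2\cdot\mathbf 1_{\rm safe}+|\tilde v_N|\,\mathbf 1[|\tilde v_N|>2]+6\,\tilde v_N^2\,\mathbf 1_{\rm unsafe}.$$
Integrate this over $\mathcal E_L$ and use (14). It suffices to bound the integral of each of the last three terms by $2^{-T^4/3}$. For the term with $|\tilde v_N|>2$, this follows from Lemma 5 and Cauchy–Schwarz as before.

For the other two, note that safety depends only on $N$ and the fresh coordinates. Conditioning on these and using domination, we may bound $\int P^2\mathbf 1_{\rm safe}$ and $\int P^2\mathbf 1_{\rm unsafe}$ by their values under $\pi/m$, for any $P$ of degree $K$ depending on $N$.

If $\|\phi\|_{C^N}\le\Lambda$, then at most a $\Lambda^{-2}$ fraction of $C$ is unsafe. Therefore
$$\|\tilde v_N\mathbf 1_{\rm unsafe}\|_2^2\le\frac2{\vartheta\Lambda^2}+2\|v_N-\tilde v_N\|_2^2\le2^{-T^7}.$$

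Finally, on $\mathcal E_L$ the polynomial $P=\tilde F_L\phi-\widetilde{F_L\phi}$ has $|P|\ge\eta\epsilon_L$. On each safe subcube, apply Hölder's inequality with the exponents $Q,Q'$ of Appendix B, and then hypercontractivity to both factors. This gives
$$\|(\tilde F_L-F_L)\phi\,\mathbf 1_{\rm safe}\|_2^2\le Q^d\Lambda^4\sum_{j>t}(Q'-1)^j\|F_L^{=j}\|_2^2\le2^{-T^{19}},$$
where we used tameness and $Q'-1=1+4/(Q-2)$. Thus $\|P\mathbf 1_{\rm safe}\|_2\le2^{-T^{18}}$. Chebyshev's inequality bounds the safe part of $\mathcal E_L$, which proves (6). ∎
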